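# THE COMPLEXITY OF DETERMINISTIC PROXIMAL SPLITTING IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized proximity lets the Douglas-Rachford algorithm solve a linearly constrained two-block convex problem by iterating in the space of the constraint. We determine how far deterministic methods can improve on this algorithm when that space has dimension $d$ and only calls to the two functions are counted. Up to universal constants, a normalized accuracy $\varepsilon\le1$ takes $d\log(1+1/(d\varepsilon))$ calls in the worst case. The lower bound holds even if each call uses an arbitrary, adaptively chosen convex proximal term. The upper bound uses two fixed proximal mappings.

***Index Terms***— ADMM, Douglas-Rachford, generalized proximity, oracle complexity

## 1. INTRODUCTION

The alternating direction method of multipliers (ADMM) and the Douglas-Rachford algorithm (DR) minimize a sum of two convex functions by solving subproblems that involve only one of them. Côté, Psaromiligkos, and Gross [1] express these subproblems through the generalized proximal mapping

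$$\operatorname{prox}^A_{\gamma f}x=\operatorname*{arg\,min}_y\ \gamma f(y)+\tfrac12\|Ay-x\|^2 .$$

Their version of DR runs in the space $\mathcal H$ of the constraint, and they emphasize applications in which $\mathcal H$ is finite dimensional although the variables are not.

This viewpoint suggests two ways of doing better. A method could exploit the dimension $d$ of $\mathcal H$. It could also treat $A$ as a parameter, changing it at every step to reflect what it has learned. We show that the first idea yields an exponential gain in worst-case accuracy, and that the second saves at most a further constant factor in calls. After $N\ge2$ calls, the best worst-case normalized error $\mathcal E(d,N)$ of a deterministic method satisfies

$$\frac{10^{-4}}{N}\exp\Big(-\frac{456N}{d}\Big)\le\mathcal E(d,N)\le\frac{42}{N}\exp\Big(-\frac{N}{15d}\Big).\tag{1}$$

We have not optimized the constants.

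### 1.1. Related work and contributions

Averaged iterates of ADMM and DR have error $O(1/N)$ [2, 3]. Woodworth and Srebro [4] proved that $\Omega(1/\varepsilon)$ proximal calls are necessary when the dimension is at least of order $1/\varepsilon$, and Li and Lin [5] carried this bound over to ADMM. In a fixed dimension $d$, these arguments certify no more than order $d$ calls, however small $\varepsilon$ is.

For subgradient calls, Nemirovski and Yudin [6] showed that the complexity at high accuracy is of order $d\log(1/\varepsilon)$. Their lower bound requires a reply to depend only on the function near a point chosen by the method. Proximal calls lack this property: one call with a large step minimizes a single function to any desired accuracy. Tsitsiklis and Luo [7] proved that two parties must exchange $\Omega(d\log(1/\varepsilon))$ bits to minimize a sum. As Arjevani and Shamir observe [8], this says little about exchanges of vectors, since one vector can carry that many bits. We know of no published lower bound of order $d\log(1/\varepsilon)$ for two-function splitting, even with ordinary proximal mappings.

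Several of our tools are borrowed. The lower bound uses a resisting oracle [6], a variant of Vaidya's volumetric barrier [9], and steps that avoid a few dangerous directions, as in discrepancy theory [10]. The algorithm builds a half-space from two proximal calls, as projective splitting does [11], and averages by means of an accuracy certificate [12]. Its analysis combines the center-of-gravity method [6] with a Gaussian estimate for polytopes with few facets, in the manner of Gluskin [13].

Our contributions are the following:

- We prove a lower bound that allows arbitrary convex proximal terms and loses no logarithmic factor. For $d\ge24$, one instance resists a given deterministic method at every iteration. See Theorem 7.
- We give a matching method that uses only the two mappings of [1]. See Theorem 9.
- We deduce the deterministic complexity for all $d$ and all $\varepsilon\le1$. See Corollary 10.

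The answer is not simply the better of the two classical upper bounds. At $\varepsilon=1/(d\log d)$, both give order $d\log d$ calls, whereas the true order is $d\log\log d$.

### 1.2. Some notation

Throughout, $\mathcal F$ and $\mathcal G$ are real Hilbert spaces, $\mathcal H=\mathbb R^d$, and $C$ is the closed unit ball of $\mathcal H$. The class $\Gamma_0$ consists of the proper lower semicontinuous convex functions on a given space. The function $\iota_D$ is $0$ on $D$ and $+\infty$ elsewhere. For a positive definite matrix $M$, we write $\|x\|_M=\langle Mx,x\rangle^{1/2}$, and $\preceq$ is the semidefinite order.

## 2. PROBLEMS

We study Problem 1 of [1], supplemented with a scale and a measure of error.

**Problem 1.** *Let $f\in\Gamma_0(\mathcal F)$ and $g\in\Gamma_0(\mathcal G)$, let $A:\mathcal F\to\mathcal H$ and $B:\mathcal G\to\mathcal H$ be bounded linear operators, and let $c\in\mathcal H$. Assume that $f+\|A\cdot\|^2$ and $g+\|B\cdot\|^2$ are strongly convex and that $\operatorname{cone}(A\operatorname{dom}f+B\operatorname{dom}g-c)$ is a subspace. Assume also that*

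$$\mathrm{opt}=\min\{f(y)+g(z):Ay+Bz=c\}$$

*is attained at a pair $(y^*,z^*)$ with $\|Ay^*\|\le1$. The task is to find a pair with a small value of*

$$\operatorname{err}(y,z)=f(y)+g(z)-\mathrm{opt}+\|Ay+Bz-c\|.$$

*Remark.* If instead $\|Ay^*\|\le R$ and the residual carries a weight $L$, we divide $(A,B,c)$ by $R$ and $(f,g)$ by $LR$. All error bounds are then multiplied by $LR$.

### 2.1. A general class of methods

**Definition 2.** *A call consists of a choice of $\varphi\in\{f,g\}$ and of a function $h\in\Gamma_0$ on the same space. A valid reply is a minimizer $p$ of $\varphi+h$ with finite value, together with $\varphi(p)$ and a subgradient of $\varphi$ at $p$ if one exists. If there is no such minimizer, the reply says so.*

*A method is a deterministic rule that chooses each call from $(A,B,c)$ and the earlier replies, and proposes a pair $(\hat y_N,\hat z_N)$ after the $N$th reply. We let $\mathcal E(d,N)$ be the infimum over methods of the supremum of $\operatorname{err}(\hat y_N,\hat z_N)$ over instances and valid replies.*

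Quadratic choices of $h$ give the generalized proximal mapping for any operator and any step size. The choice $h=\iota_{\{p\}}$ gives a subgradient call. Bregman distances and cutting-plane models of the other function are also allowed. The definition therefore covers ADMM with any deterministic rule for relaxation, inertia, or preconditioning that is based on the replies. Computation between calls is free.

With a fixed step size, the algorithm of [1] is slow even when $d=1$.

**Example 3.** Fix $\gamma>0$ and $K\ge1$, and put $\delta=1/(4\gamma K)$. On $\mathbb R$, take $A=1$, $B=-1$, $c=0$, $g=0$, and $f(y)=\delta y+\iota_{[-1,1]}(y)$. Started at $x_0=0$ with exact steps, the first $K$ iterations of [1, Th. 8] read

$$z_n=x_n,\qquad y_n=x_n-\gamma\delta,\qquad x_{n+1}=x_n-\lambda_n\gamma\delta .$$

Since $\lambda_n<2$, these points lie in $[-1/2,0]$. Every average of them has error at least $\delta/2=1/(8\gamma K)$.

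## 3. RESISTING GENERALIZED PROXIMITY

Our hard instances have $\mathcal F=\mathcal G=\mathcal H$, $A=\mathrm{Id}$, $B=-\mathrm{Id}$, and $c=0$. Both functions are convex, have domain $C$, and are 1-Lipschitz on $C$. Every such pair meets the assumptions of Problem 1, and

$$\operatorname{err}(y,z)\ge f(y)+g(y)-\mathrm{opt}.\tag{2}$$

We build the functions by adding one affine piece per call. The next lemma shows that one piece can stand in for a whole convex set of slopes.

**Lemma 4.** *Let $\varphi$ be a maximum of finitely many affine functions, $W\subset\mathcal H$ a nonempty compact convex set, and $\tau$ a real number. Let $h\in\Gamma_0(\mathcal H)$ have a domain that meets $C$. There exist $p\in C$ and $w\in W$ such that $w$ maximizes $\langle\cdot,p\rangle$ over $W$, and $p$ minimizes $\max\{\varphi,\langle w,\cdot\rangle+\tau\}+h$ over $C$.*

*Proof.* Let $\mathcal A$ be the convex hull of the pieces of $\varphi$ and of the functions $\langle w,\cdot\rangle+\tau$ with $w\in W$. This is a compact set of affine functions. Let $\Phi$ be its pointwise maximum, and let $p$ minimize $\Phi+h$ over $C$. By the minimax theorem [14], some $\alpha\in\mathcal A$ satisfies $\inf_C(\alpha+h)=\Phi(p)+h(p)$. In particular, $\alpha(p)=\Phi(p)$.

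Write $\alpha=(1-\theta)\alpha_0+\theta(\langle w,\cdot\rangle+\tau)$, where $\theta\in[0,1]$, $w\in W$, and $\alpha_0$ is a convex combination of the pieces of $\varphi$. If $\theta>0$, the equality $\alpha(p)=\Phi(p)$ forces $w$ to maximize $\langle\cdot,p\rangle$ over $W$. If $\theta=0$, we choose $w$ to be such a maximizer. Since $\alpha\le\max\{\varphi,\langle w,\cdot\rangle+\tau\}\le\Phi$, the point $p$ has the required property. □

### 3.1. The state

Fix an integer $k$ with $24\le k\le d$. Round $n$ answers a call $(\sigma_n,h_n)$, where $\sigma_n=1$ selects $f$, $\sigma_n=-1$ selects $g$, and $\operatorname{dom}h_n$ meets $C$. The round produces a scale $r_n>0$, an offset $\tau_n=r_n^2/64$, a slope $w_n$, and a point $p_n$. The models of the two functions after $n$ rounds are

$$\varphi^n_\sigma(y)=\max\big(\{-1\}\cup\{\sigma\langle w_j,y\rangle+\tau_j:j\le n,\ \sigma_j=\sigma\}\big).$$

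To round $j$ we attach two affine functions, which we call slacks:

$$s_j(y)=-\sigma_j\langle w_j,y\rangle-\tau_j,\qquad t_j(w)=\sigma_j\langle w_j-w,p_j\rangle .$$

We maintain vectors $x$ and $u$ such that, for every completed round $j$,

$$\langle x,u\rangle=0,\qquad s_j(x)>0,\qquad t_j(u)>0\ \text{ unless }p_j=0.\tag{3}$$

Thus both models are negative at $x$, and slopes near $u$ can be added without disturbing earlier replies. Initially, $x=u=0$ and $r_0=2/\sqrt k$.

Put $a_j=\sigma_jw_j/s_j(x)$ and $b_j=\sigma_jp_j/t_j(u)$, with $b_j=0$ if $p_j=0$. For every $\eta\in\mathcal H$,

$$s_j(x+\eta)=s_j(x)(1-\langle a_j,\eta\rangle),\qquad t_j(u+\eta)=t_j(u)(1-\langle b_j,\eta\rangle).\tag{4}$$

We measure the room left at scale $r$ by the matrix

$$M=M(r)=\mathrm{Id}+r^2\sum_j(a_ja_j^\top+b_jb_j^\top)+r^{-2}(xx^\top+uu^\top).$$

Directly from this definition,

$$\|\eta\|_{M^{-1}}\le\|\eta\|\le\|\eta\|_M,\qquad|\langle x,\eta\rangle|\le r\|\eta\|_M,\qquad\sum_j\big(\langle a_j,\eta\rangle^2+\langle b_j,\eta\rangle^2\big)\le\frac{\|\eta\|_M^2}{r^2}.\tag{5}$$

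Since $vv^\top\preceq M$ implies $\|v\|_{M^{-1}}\le1$, we also have

$$\|ra_j\|_{M^{-1}}\le1,\quad\|rb_j\|_{M^{-1}}\le1,\quad\|x\|_{M^{-1}}\le r,\quad\|u\|_{M^{-1}}\le r.\tag{6}$$

### 3.2. One round

The idea is to move $x$ and $u$ so that their inner product takes the sign that leaves room for a new piece. After replying, we restore orthogonality along a direction that does not affect the new slacks. Write $\sigma=\sigma_n$.

1) *Choose the scale.* Put $\bar r_n=e^{-1/k}r_{n-1}$. Let $r=r_n$ be the largest number in $(0,\bar r_n]$ with $\operatorname{tr}M(r)^{-1}\ge2d/3$. It exists by continuity, because at least $d-2$ eigenvalues of $M(r)$ tend to $1$ as $r\to0$. Fix $M=M(r)$ for the rest of the round.

2) *Choose a direction.* If $m$ eigenvalues of $M$ are at most $2$, then $2d/3\le m+(d-m)/2$, so $m\ge d/3\ge8$. Within the span of the corresponding eigenvectors, let $S$ be the subspace orthogonal to
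$$x,\qquad u,\qquad\sum_{j<n}\|ra_j\|_{M^{-1}}^2a_j,\qquad\sum_{j<n}\|rb_j\|_{M^{-1}}^2b_j.\tag{7}$$
Then $\dim S\ge4$. Take $\xi\in S$ with $\|\xi\|=r/4$.

3) *Reply.* Let $E=\{u-\sigma\xi+\eta:\|\eta\|_M\le r/80\}$. Apply Lemma 4 to $\varphi_\sigma^{n-1}$, $\sigma E$, $\tau_n$, and $h_n$. We obtain $w_n\in E$ and $p_n\in C$ such that $w_n$ maximizes $\sigma\langle\cdot,p_n\rangle$ over $E$, and $p_n$ minimizes $\varphi^n_\sigma+h_n$ over $C$. Return $p_n$, the value $\varphi^n_\sigma(p_n)$, and the slope of a piece that is active there.

4) *Move.* Take $\xi'\in S$ orthogonal to $\xi$, $w_n$, and $p_n$, with $\|\xi'\|=r/4$. Replace $x$ and $u$ by
$$x^+=x+\xi+\xi',\qquad u^+=u-\sigma(\xi-\xi').$$

**Lemma 5.** *Each round preserves* (3). *Moreover,*

$$s_n(x^+)\ge\frac{r^2}{32},\qquad t_n(u^+)=\frac r{80}\|p_n\|_{M^{-1}},\qquad\|w_n-u\|_M\le\frac r2,\tag{8}$$

*and $t_j(w_n)\ge0$ for all $j<n$. At all times, $\|x\|=\|u\|\le1/2$ and $\|w_n\|\le1$.*

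*Proof.* We have $\langle x^+,u^+\rangle=-\sigma(\|\xi\|^2-\|\xi'\|^2)=0$. Both displacements lie in $S$ and have squared norm $r^2/8$, so

$$\|x^+-x\|_M\le r/2,\qquad\|u^+-u\|_M\le r/2.\tag{9}$$

By (4) and (5), each old slack is multiplied by a factor in $[1/2,3/2]$.

Write $w_n=u-\sigma\xi+\eta$. Since $\xi'\perp w_n$, (5) gives

$$s_n(x^+)=\|\xi\|^2-\sigma\langle\eta,x+\xi\rangle-\tau_n\ge\frac{r^2}{16}-\frac{5r}4\cdot\frac r{80}-\frac{r^2}{64}=\frac{r^2}{32}.$$

Since $\xi'\perp p_n$, we have $t_n(u^+)=\sigma\langle\eta,p_n\rangle$, which equals $(r/80)\|p_n\|_{M^{-1}}$ by the choice of $w_n$. Hence (3) is preserved. Next, $\|w_n-u\|_M\le\sqrt2\,r/4+r/80\le r/2$. With (4) and (5), this gives $t_j(w_n)\ge0$ for $j<n$.

Finally, the displacements are orthogonal to $x$ and $u$, and $r_j\le r_0e^{-j/k}$. Therefore,

$$\|x^+\|^2=\|u^+\|^2=\frac18\sum_{j=1}^nr_j^2\le\frac18\cdot\frac4k\cdot\frac k2=\frac14,$$

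and $\|w_n\|\le1/2+r_0/2\le1$. □

### 3.3. The decay of the scale

The main estimate is that the scale can shrink only slowly, whatever the calls are.

**Lemma 6.** *For every $n\ge1$, it holds that $\tau_n\ge\dfrac1{16k}\exp\Big(-\dfrac{152n}k\Big)$.*

*Proof.* Let $V_n$ be the value of $\log\det M(r_n)$ for the state at the end of round $n$. Then $V_0=0$ and $V_n\ge0$. We follow this quantity through three changes.

*Changing the scale.* For a fixed state, (6) yields

$$r\frac{\mathrm d}{\mathrm dr}\log\det M(r)=2(d-\operatorname{tr}M^{-1})-\frac4{r^2}\big(\|x\|_{M^{-1}}^2+\|u\|_{M^{-1}}^2\big)\ge2(d-\operatorname{tr}M^{-1})-8 .$$

The right side is always at least $-8$. For $r_n<r\le\bar r_n$, it is at least $2d/3-8\ge d/3$. Step 1 thus adds at most

$$\frac8k-\frac d3\log\frac{\bar r_n}{r_n}.\tag{10}$$

*Moving the vectors.* Let $M'$ be the matrix formed at scale $r=r_n$ from $x^+$, $u^+$, and the rounds $j<n$. By concavity,

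$$\log\det M'-\log\det M\le\operatorname{tr}\big(M^{-1}(M'-M)\big).$$

Put $\delta_j=\langle a_j,x^+-x\rangle$. The move replaces $a_j$ by $a_j/(1-\delta_j)$, and $\sum_j\delta_j^2\le1/4$ by (5) and (9). For $|\delta|\le1/2$, we have $(1-\delta)^{-2}-1\le2\delta+8\delta^2$. The vectors $a_j$ therefore contribute at most

$$\sum_{j<n}\|ra_j\|_{M^{-1}}^2(2\delta_j+8\delta_j^2)\le2$$

to the trace. Here the linear term vanishes by (7), and the weights are at most $1$ by (6). The vectors $b_j$ likewise contribute at most $2$. The contribution of $x$ is

$$r^{-2}\big(\|x^+\|_{M^{-1}}^2-\|x\|_{M^{-1}}^2\big)\le\frac2{\sqrt8}+\frac18<1,$$

and the same bound holds for $u$. The move thus adds at most $6$.

*Adding the new slacks.* Let $a_n$ and $b_n$ be formed at $x^+$ and $u^+$. By (5), (6), and (8), we have $\|w_n\|_{M^{-1}}\le3r/2$, and hence

$$\|ra_n\|_{M^{-1}}\le48,\qquad\|rb_n\|_{M^{-1}}\le80 .$$

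No old slack has grown by more than a factor $3/2$. Also, $xx^\top\preceq2x^+x^{+\top}+(r^2/4)\mathrm{Id}$, and similarly for $u$. It follows that $M\preceq\frac94M'$, so the two bounds become $72$ and $120$ with $M'$ in place of $M$. By the determinant formula for rank-one updates, the two new terms add at most

$$\log(1+72^2)+\log(1+120^2)<18.2 .$$

Combining these estimates with (10) and $8/k\le1/3$, we obtain

$$V_n\le V_{n-1}+25-\frac d3\log\frac{\bar r_n}{r_n}.$$

Since $V_n\ge0$, summation gives $\sum_{j\le n}\log(\bar r_j/r_j)\le75n/d$. Consequently, $\log(r_0/r_n)\le n/k+75n/d\le76n/k$. The claim follows from $\tau_n=r_n^2/64$ and $r_0^2=4/k$. □

## 4. THE LOWER BOUND

We now turn the construction into an instance.

**Theorem 7.** *Let $24\le k\le d$. For every method in the sense of Definition 2, there are convex functions $f$ and $g$, with domain $C$ and 1-Lipschitz on $C$, and valid replies such that the problem of minimizing $f(y)+g(z)$ subject to $y=z$ has optimal value $0$ and*

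$$\operatorname{err}(\hat y_N,\hat z_N)\ge\frac1{8k}\exp\Big(-\frac{456N}k\Big)\quad\text{for every }N\ge1 .$$

*Proof.* We spend three rounds on each call. Round $3N-2$ answers the $N$th call of the method. If the domain of its proximal term misses $C$, we report that there is no minimizer and run the round with $h=0$. Rounds $3N-1$ and $3N$ are hidden from the method. They call $f$ and $g$, respectively, with $h=\iota_{\{\hat y_N\}}$. If $\hat y_N\notin C$, its error is infinite, and we use $h=0$ in these rounds instead.

Define

$$f=\iota_C+\sup_n\varphi^n_1,\qquad g=\iota_C+\sup_n\varphi^n_{-1}.$$

By Lemma 5, these convex functions are finite and 1-Lipschitz on $C$.

We first check the replies. For $l>n$, the inequalities $t_n(w_l)\ge0$ and $\tau_l\le\tau_n$ give

$$\sigma_n\langle w_l,p_n\rangle+\tau_l\le\sigma_n\langle w_n,p_n\rangle+\tau_n .$$

The function called in round $n$ therefore dominates its model $\varphi^n_{\sigma_n}$ and agrees with it at $p_n$. So the minimizer, the value, and the subgradient returned in that round are all valid.

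Next, since $\sum_nr_n<\infty$, the vectors $x$ and $u$ converge to limits $x_\infty\in C$ and $u_\infty$, and $w_n\to u_\infty$. By (3), $s_j(x_\infty)\ge0$ for every $j$, so $f(x_\infty)\le0$ and $g(x_\infty)\le0$. Both signs occur infinitely often, so $f\ge\langle u_\infty,\cdot\rangle$ and $g\ge-\langle u_\infty,\cdot\rangle$. Hence $\mathrm{opt}=0$.

Finally, if $\hat y_N\in C$, then $p_{3N-1}=\hat y_N$, and

$$f(\hat y_N)+g(\hat y_N)\ge\langle w_{3N-1}-w_{3N},\hat y_N\rangle+2\tau_{3N}=t_{3N-1}(w_{3N})+2\tau_{3N}\ge2\tau_{3N}.$$

Now (2) and Lemma 6 give the bound. □

With $k=d$, the theorem shows that every method has an instance on which its error decays no faster than $e^{-456N/d}$. In particular, adaptive preconditioning within Definition 2 cannot guarantee superlinear convergence.

*Remark.* For a fixed $N$, the bound does not depend on how ties between minimizers are broken. Add $\nu\|\cdot\|^2$, with $\nu>0$, to every $h_n$ in the construction, and then transfer this term to $f$ and $g$, adjusting the returned values and subgradients. Every subproblem then has at most one minimizer, and the error bound decreases by at most $2\nu$.

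A bisection argument covers the dimensions below $24$.

**Lemma 8.** *For all $d\ge1$ and $N\ge1$, it holds that $\mathcal E(d,N)\ge64^{-N-1}$.*

*Proof.* Take $f(y)=\phi(y_1)+\iota_C(y)$ and $g(y)=\psi(y_1)+\iota_C(y)$, where $y_1$ is the first coordinate. We maintain a closed interval $I=[m-r,m+r]$ that contains the first coordinate of no earlier reply. In its interior, $\phi''=\psi''=1$, and $\phi'(m)+\psi'(m)=0$. Initially, $I=[-1,1]$ and $\phi(t)=\psi(t)=t^2/2$.

Answer a call to $f$ using the current $f$. One of the two intervals $m\pm r[1/8,3/8]$ misses the first coordinate of the reply. By reflection, assume that it is the right one. For $|t|<1$, replace the derivative $\psi'(m+rt)=\psi'(m)+rt$ by $\psi'(m)+r\chi(t)$, where $\psi'(m)$ denotes the old value and

$$\chi(t)=\begin{cases}-1/2,&t<1/8,\\ t-1/2,&1/8\le t\le3/8,\\ 1,&t>3/8.\end{cases}$$

The function $\chi$ is nondecreasing, takes values in $[-1,1]$, and has integral $0$ over $[-1,1]$. So $\psi$ remains convex and 1-Lipschitz, and is unchanged outside $I$. Earlier replies remain valid, since optimality and subgradients are local for convex functions. The interval $m+r[1/8,3/8]$ now has the required properties. Calls to $g$ are handled symmetrically.

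If $\hat y_N\in C$, treat it as the reply to one more call. Its first coordinate then lies outside an interval $I$ with $r\ge8^{-N-1}$. Outside $I$, the function $\phi+\psi$ exceeds its minimum by at least $r^2$, and (2) applies. □

## 5. RELATION TO DR

The lower bound is matched by a method that solves the same subproblems as DR. For a point $\omega_n=(x_n,v_n)\in\mathcal H\times\mathcal H$, compute

$$y_n=\operatorname{prox}^A_f(x_n-v_n),\qquad z_n=\operatorname{prox}_g^{-B}(x_n+v_n-c).$$

These points exist by the strong convexity in Problem 1. Put $\alpha_n=Ay_n-x_n$ and $\beta_n=c-Bz_n-x_n$, and define

$$q_n=(\alpha_n+\beta_n,\ \alpha_n-\beta_n),\qquad\ell_n(\omega)=\langle q_n,\omega-\omega_n\rangle-\tfrac12\|q_n\|^2 .$$

After $K$ iterations, choose convex weights $\pi_1,\dots,\pi_K$ minimizing $\max_{C\times C}\sum_n\pi_n\ell_n$, and propose $(\hat y,\hat z)=\sum_n\pi_n(y_n,z_n)$.

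We consider two rules for choosing the points $\omega_n$, both with $\omega_1=0$:

1) Set $\omega_{n+1}=\omega_n+q_n$. This interleaves two runs of the algorithm of [1] at the limiting relaxation $\lambda_n=2$.

2) Let $\mu$ be the Gaussian probability measure on $\mathcal H\times\mathcal H$ with density proportional to $\exp(-d\|\omega\|^2)$. Let $\omega_{n+1}$ be the barycenter of $\mu$ restricted to
$$P_n=\{\omega:\langle q_j,\omega-\omega_j\rangle\ge0\text{ for all }j\le n\}.$$

We use two known facts. For a log-concave probability density, every half-space containing the barycenter has mass at least $1/e$ [15]. In particular, $\mu(P_n)>0$, so rule 2 is well defined. For a centered Gaussian measure, the mass of a finite intersection of symmetric slabs is at least the product of their masses [16].

**Theorem 9.** *On every instance of Problem 1, after $K\ge1$ iterations,*

(a) *rule 1 gives $\operatorname{err}(\hat y,\hat z)\le1/K$;*

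(b) *if $K>5d$, rule 2 gives $\operatorname{err}(\hat y,\hat z)\le\dfrac1d\exp\Big(2-\dfrac{2K}{5d}\Big)$.*

Part (a) is the familiar ergodic rate. What is new in (b) is the factor $1/d$.

*Proof.* Let $x^*=Ay^*=c-Bz^*$, which lies in $C$. The optimality conditions of the two subproblems give

$$f(y_n)-f(y^*)\le\langle v_n+\alpha_n,\ x^*-x_n-\alpha_n\rangle,$$

$$g(z_n)-g(z^*)\le\langle\beta_n-v_n,\ x^*-x_n-\beta_n\rangle .$$

Adding these and using $Ay_n+Bz_n-c=\alpha_n-\beta_n$, we find that, for every $v\in\mathcal H$,

$$f(y_n)+g(z_n)-\mathrm{opt}+\langle v,Ay_n+Bz_n-c\rangle\le\ell_n(x^*,v).$$

Average with the weights $\pi_n$ and maximize over $v\in C$. By convexity and the minimax theorem,

$$\operatorname{err}(\hat y,\hat z)\le\varepsilon:=\max_{\omega\in C\times C}\ \min_{n\le K}\ell_n(\omega).$$

We may assume that $\varepsilon>0$. Let $\omega$ attain the maximum, so that $\|\omega\|^2\le2$.

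Under rule 1, $\|\omega-\omega_{n+1}\|^2=\|\omega-\omega_n\|^2-2\ell_n(\omega)$. Summing gives $2K\varepsilon\le2$, which proves (a).

Consider rule 2. Since $\ell_n(\omega)>0$, no $q_n$ vanishes. Each cut passes through the current barycenter, so

$$\mu(P_K)\le(1-1/e)^K.\tag{11}$$

On the other hand,

$$\langle q_n,\omega-\omega_n\rangle\ge\varepsilon+\tfrac12\|q_n\|^2\ge\sqrt{2\varepsilon}\,\|q_n\| .$$

Hence $P_K$ contains $\omega+Q$, where

$$Q=\{\eta:|\langle q_n,\eta\rangle|\le\sqrt{2\varepsilon}\,\|q_n\|\text{ for all }n\le K\}.$$

As $Q$ is symmetric, averaging the density at $\omega+\eta$ and $\omega-\eta$ shows that $\mu(\omega+Q)\ge e^{-2d}\mu(Q)$.

Put $\theta=\min\{1,\sqrt{d\varepsilon}\}$. A change of variables gives $\mu(Q)\ge\theta^{2d}\mu(Q/\theta)$. Under $\mu$, the standard deviation in each direction is $1/\sqrt{2d}$. Each slab defining $Q/\theta$ thus has a half-width of at least two standard deviations, and so has mass at least $0.95$. By the slab inequality,

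$$\mu(P_K)\ge e^{-2d}\,\theta^{2d}\,0.95^K.\tag{12}$$

Since $\log(0.95/(1-1/e))>2/5$, comparing (11) with (12) yields

$$\min\{1,d\varepsilon\}\le\exp\big(2-2K/(5d)\big).$$

For $K>5d$, the right side is less than $1$, and (b) follows. □

**Corollary 10.** *The bounds* (1) *hold for all $d\ge1$ and $N\ge2$. Consequently, for $0<\varepsilon\le1$, the least $N\ge2$ with $\mathcal E(d,N)\le\varepsilon$ lies between two universal positive multiples of*

$$d\log\Big(1+\frac1{d\varepsilon}\Big).$$

*Proof.* For $d\ge24$, apply Theorem 7 with $k=\min\{d,456N\}$, and note that $8\cdot456\,e<10^4$. For $d<24$, Lemma 8 gives $\mathcal E(d,N)\ge e^{-9N}\ge e^{-456N/d}$. This proves the lower bound.

For the upper bound, take $K=\lfloor N/2\rfloor\ge N/3$. Use rule 1 if $K\le5d$ and rule 2 otherwise. Since $te^{2-t/5}\le5e<14$ for all $t>0$, Theorem 9 bounds the error in both cases by $(14/K)e^{-K/(5d)}$, which is at most the right side of (1).

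Finally, an equation $(a/N)e^{-bN/d}=\varepsilon$ becomes $te^t=ab/(d\varepsilon)$ with $t=bN/d$. We have $t\le\log(1+te^t)\le2t$. Also, for fixed $a,b>0$, the ratio of $\log(1+abz)$ to $\log(1+z)$ is bounded above and away from zero for $z>0$. The solution $N$ therefore has the stated order. Rounding is harmless, because $d\log(1+1/(d\varepsilon))\ge\log2$. □

## 6. CONCLUSION

We have determined, up to universal constants, how many calls a deterministic splitting method needs when the constraint space has dimension $d$. The $1/N$ rate of DR is optimal until $N$ is of order $d$. Beyond that point, the error can be reduced by a constant factor with every order $d$ further calls, and no faster in the worst case, whatever convex proximal terms are used. Our results count calls only, and rule 2 requires barycenters that are costly to compute. We do not know whether the lower bound extends to randomized methods.
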